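# Smooth Activations without Smoothed Data: Tight Bounds under Robust General Position

Claude

*Autonomous unpublished manuscript*

## Abstract

Panigrahi, Shetty and Goyal proved that the Gram matrix governing the training of a wide 2-layer tanh network has an inverse polynomial minimum eigenvalue if the $n$ data points are randomly perturbed in $n^\gamma$ dimensions. They motivate the perturbation as a way of making the dimension of the data robust. We determine what robustness alone can give. Suppose that every $n^\gamma$ of the points have least singular value at least $n^{-C}$.

- For every non-polynomial activation, the minimum eigenvalue is at least $n^{-C^{O(1/\gamma)}}$. No randomness in the data is needed.
- This is tight. We construct data of this kind on which, for every smooth activation and every width, almost all eigenvalues are at most $n^{-C^{\Omega(1/\gamma)}}$. The exponent, which is linear in $1/\gamma$ for perturbed data, becomes exponential.
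- For tanh we obtain a characterization. The infinite-width Gram matrix has an inverse polynomial minimum eigenvalue if and only if all its principal submatrices of order $n^\gamma$ do.

These results rest on a tight bound of $C^{\Theta(1/\gamma)}$ for the order at which Khatri–Rao powers of such data become well conditioned.

## 1 Introduction

The speed at which gradient descent trains a very wide network is controlled by the spectrum of the Gram matrix $\mathbf G$ of its gradients. Panigrahi, Shetty and Goyal (2020), henceforth PSG, studied how this spectrum depends on the activation. If the activation has a kink, pairwise separation of the data makes $\lambda_{\min}(\mathbf G)$ inverse polynomial. For smooth activations such as tanh this fails, because low-dimensional data forces superpolynomially small eigenvalues.

**The role of smoothing.** For shallow networks with smooth activations, the positive result of PSG assumes that each point has received independent Gaussian noise in a space of dimension $n^\gamma$. They explain that the noise excludes data whose span is large only in a non-robust sense, and they suggest that a condition of this sort is essential. Their proof, however, applies anticoncentration to high-degree polynomials of the noise, which uses much more than robustness of the span. This leaves two questions. Does a robustly large span suffice? If so, does it give the same bound?

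**Our results in brief.** The answers are yes and no. Call the data *$(\gamma,C)$-general* if every $n^\gamma$ points have least singular value at least $n^{-C}$. Smoothed data has this property. The table lists the order at which the Khatri–Rao power of the data is guaranteed to have full column rank, and the resulting bound for tanh.

| Data | Order | $\lambda_{\min}(\mathbf G)$ |
|---|---|---|
| Smoothed, with noise $n^{-C}$ (PSG) | $O(1/\gamma)$ | at least $n^{-O(C/\gamma)}$ |
| $(\gamma,C)$-general, by known Kruskal rank inequalities | about $n^{1-\gamma}$ | at least $\exp(-\tilde O(Cn^{1-\gamma}))$ |
| $(\gamma,C)$-general, this paper | $C^{\Theta(1/\gamma)}$ | $n^{-C^{\Theta(1/\gamma)}}$ in the worst case |

For tanh the argument can also be run in the feature space of the kernel, where the hypothesis becomes necessary as well as sufficient. Thus a superpolynomially small eigenvalue is always visible on $n^{0.01}$ of the data points.

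## 2 Preliminaries

We use the setting of PSG. The data $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ are unit vectors and form the columns of $\mathbf X$. The network is $m^{-1/2}\sum_{k\le m}a_k\phi(\mathbf w_k^T\mathbf x)$, with independent standard Gaussian $a_k$ and $\mathbf w_k$, and the input layer is trained. The *$G$-matrix* $\mathbf G^{(0)}$ has entries

$$g_{ij}=\frac1m\sum_{k\le m}a_k^2\,\phi'(\mathbf w_k^T\mathbf x_i)\,\phi'(\mathbf w_k^T\mathbf x_j)\,\langle\mathbf x_i,\mathbf x_j\rangle ,$$

and $\mathbf G^\infty=\mathbb E\,\mathbf G^{(0)}$. All activations are locally Lipschitz with polynomially bounded derivative. An activation is *smooth* if it has derivatives of all orders and each is polynomially bounded. Examples are tanh, swish and polynomials.

The Khatri–Rao power $\mathbf X^{*p}$ has columns $\mathbf x_i^{\otimes p}$. Its Gram matrix is the Hadamard power $(\mathbf X^T\mathbf X)^{\odot p}$. We write $\sigma_{\min}(\mathbf A)=\min_{\|\zeta\|=1}\|\mathbf A\zeta\|$. If $c_j$ are the coefficients of $\phi'$ in the orthonormal Hermite basis, then

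$$\mathbf G^\infty=\sum_{j\ge0}c_j^2\,(\mathbf X^T\mathbf X)^{\odot(j+1)}. \tag{1}$$

See Oymak and Soltanolkotabi (2020) or PSG.

**Definition 2.1.** Let $0<\gamma\le1$ and $C\ge2$. The data is *$(\gamma,C)$-general* if $\|\mathbf X\zeta\|\ge n^{-C}\|\zeta\|$ for every $\zeta\in\mathbb R^n$ with at most $n^\gamma$ nonzero entries.

This is a lower bound on the robust Kruskal rank of Bhaskara et al. (2014a).

Throughout, $\gamma$, $C$ and $\phi$ are fixed, and $n$ is sufficiently large in terms of them. Constants hidden in exponents are absolute. Other hidden constants may depend on $\gamma$, $C$ and $\phi$, but never on $d$, $m$ or the data.

## 3 Review of Relevant Prior Work

In the infinite-width limit, gradient flow multiplies the residual by $e^{-t\mathbf G^\infty}$. For activations such as tanh, Du et al. (2019) prove convergence of gradient descent with width and running time polynomial in $n$ and $1/\lambda_{\min}(\mathbf G^\infty)$. By (1), it suffices to bound $\sigma_{\min}(\mathbf X^{*p})$ at a suitable order $p$. Three kinds of bounds are available.

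**Separated data.** For $\delta$-separated data, Gershgorin's theorem applies at order about $\delta^{-2}\log n$. This works well for kinks, whose Hermite coefficients decay polynomially. See PSG, and Karhadkar et al. (2024) for a different approach to ReLU. For tanh the coefficients decay like $e^{-\Theta(\sqrt j)}$, so the resulting bound is exponentially small in $1/\delta$.

**Random and smoothed data.** Strong bounds are known for independent high-dimensional samples (Montanari and Zhong, 2022; Bombari et al., 2022). For smoothed vectors, Kruskal rank multiplies under Khatri–Rao products, and it does so robustly (Anderson et al., 2014; Bhaskara et al., 2014b, 2024). PSG build on the first of these papers.

**Worst-case data of large Kruskal rank.** If every $k$ columns of $\mathbf X$ are independent, then every $p(k-1)+1$ columns of $\mathbf X^{*p}$ are independent. Robust versions are due to Bhaskara et al. (2014a) and, recently, Luo and Yang (2026). They reach full rank only when $p\ge(n-1)/(k-1)$. Points on the moment curve show that the additive rule is optimal for exact rank, and this worst case is the usual reason for turning to smoothed analysis. We show that polynomial robustness rules out such behavior at high orders. We also show that it does not restore the multiplicative rule.

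## 4 Main Results

### 4.1 Positive results

**Theorem 4.1.** There is an integer $P=P(\gamma,C)\le C^{O(1/\gamma)}$ such that all $(\gamma,C)$-general data satisfies
$$\sigma_{\min}(\mathbf X^{*p})\ge n^{-P}\qquad\text{for every }p\ge P .$$

**Corollary 4.2.** Suppose that the data is $(\gamma,C)$-general and that $\phi$ is not a polynomial of degree less than $P$. Then $\lambda_{\min}(\mathbf G^\infty)=\Omega(n^{-2P})$. If $m\ge n^{6P+3}$, then $\lambda_{\min}(\mathbf G^{(0)})\ge n^{-3P}$ with probability $1-O(1/n)$.

General position of the inputs is not necessary, since a nonlinear activation can resolve a few linear dependencies. For tanh, the corresponding condition in feature space is exactly the right one.

**Theorem 4.3.** Let $\phi=\tanh$ and let the data be arbitrary. If every principal submatrix of $\mathbf G^\infty$ of order at most $n^\gamma$ has minimum eigenvalue at least $n^{-2C}$, then
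$$\lambda_{\min}(\mathbf G^\infty)\ge n^{-C^{O(1/\gamma)}} .$$

Conversely, the minimum eigenvalue of a principal submatrix is at least $\lambda_{\min}(\mathbf G^\infty)$. This gives the characterization stated in the abstract, for each fixed $\gamma$.

### 4.2 Negative results

**Theorem 4.4.** Let $C\ge1000$, $\gamma\le1/32$ and $p=\lfloor C^{1/(32\gamma)}\rfloor$. For every large $n$ there is a $(\gamma,C)$-general dataset with the following properties.

(a) The matrix $\mathbf X^{*p}$ has rank $O(\sqrt n)$. For a polynomial activation of degree at most $p$, so does $\mathbf G^{(0)}$, for all widths and weights.

(b) For every smooth activation, all but $O(\sqrt n)$ eigenvalues of $\mathbf G^\infty$ are at most $n^{-p}$. For each width $m$, the same holds for $\mathbf G^{(0)}$ with probability $1-O(1/n)$.

Thus the order in Theorem 4.1 and the exponent in Corollary 4.2 are optimal up to the constant in $O(1/\gamma)$. So is the exponent in Theorem 4.3. Indeed, for tanh we have $\mathbf G^\infty\succeq c_0^2\mathbf X^T\mathbf X$ with $c_0>0$, so this dataset meets its hypothesis with $C+1$ in place of $C$.

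The small eigenvalues matter for typical labels. With uniformly random signs as labels, the expected squared residual of the infinite-width flow is at least $\operatorname{tr}e^{-2t\mathbf G^\infty}$. This equals $(1-o(1))n$ for all $t=o(n^p)$. On the same data, which is $n^{-C}$-separated, the bounds of PSG give $\lambda_{\min}\ge n^{-O(C)}$ for ReLU and ELU.

## 5 Extensions

**Small $C$.** Let $\gamma\le1/32000$. Apply Theorem 4.4 with parameters $(1000\gamma,1000)$ to $\lfloor n^{1/500}\rfloor$ points, and complete the dataset with orthonormal vectors in new dimensions. The result is $(\gamma,2)$-general. Hence for a smooth non-polynomial activation, the worst-case minimum eigenvalue is $n^{-C^{\Theta(1/\gamma)}}$ for all $C\ge2$ and all $\gamma$ below an absolute constant.

**Smaller subsets.** Letting $\gamma\to0$ slowly in Theorem 4.4 shows that robust independence of subsets of any prescribed size $n^{o(1)}$ implies no inverse polynomial bound.

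**Mixtures.** The proof of Theorem 4.4 gives $\zeta\ne0$ with $\sum_i\zeta_i\mathbf x_i^{\otimes r}=0$ for $0\le r\le p$. Its positive and negative parts, once normalized, are two distributions with disjoint supports and equal moments up to order $p$. So moments of order $C^{\Omega(1/\gamma)}$ can be necessary to identify a mixture of $(\gamma,C)$-general points, by any method.

## 6 Proof Sketch

**Positive results.** Given coefficients $\zeta_i$, we look for a product $f$ of linear forms such that $\zeta_if(\mathbf x_i)$ is concentrated on $n^\gamma$ indices. General position then prevents cancellation.

We build $f$ by a dichotomy. If the points with large coefficients lie near a low-dimensional subspace, we project that subspace away and rescale. General position allows this only $O(1/\gamma)$ times. Otherwise some linear form is large on one weighted point and small on all but an $n^{-\Omega(\gamma)}$ fraction of them, and we multiply by a power of it. This too happens only $O(1/\gamma)$ times. Each step must suppress the discarded points enough to outlast all later steps, which multiplies the exponent by $O(C)$. The dichotomy is related to those behind Forster's theorem (2002) and outlier removal (Dunagan and Vempala, 2004).

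For Theorem 4.3 we apply Theorem 4.1 to the feature vectors of the tanh kernel. We then compare an odd Hadamard power of the kernel with the kernel itself.

**Negative results.** We take random points on an $s$-dimensional torus, with $s$ proportional to $\log n$, and embed them by all characters with frequencies in $[-q,q]^s$. Polynomials of degree $p$ in the embedded points span only $(2pq+1)^s$ dimensions, which gives the small eigenvalues.

The main work is to prove general position for *every* subset of size $q^{s/4}$. A union bound over leave-one-out distances fails, because a point has only $s$ random coordinates and the number of subsets is doubly exponential in $s$. Instead we show that a near-dependency forces all ridge leverage scores (Alaoui and Mahoney, 2015) of the weighted points to be small. The points can then be split into $q$ classes, each of which keeps on average a constant share of a log-determinant. A suitable new coordinate makes these shares add up. After $s/2$ rounds the log-determinant is too large for a matrix of small rank.

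## 7 Conclusion

Robust general position can replace smoothing in the analysis of smooth activations, at the unavoidable price of an exponent that is exponential in $1/\gamma$. Our statements are asymptotic and concern the kernel regime. We have not determined the constant in $\Theta(1/\gamma)$. We also do not know whether Theorem 4.3 holds for swish, whose kernel lacks the parity structure used in our proof.

## A Lower Bound on the Least Singular Value of Khatri–Rao Powers

Rounding $C$ up, we may assume that it is an integer. Put

$$K=\lceil4/\gamma\rceil,\qquad b=n^{1/K},\qquad k=\lfloor b^4\rfloor,\qquad T=(C+2)K,$$
$$D_0=\lceil4b^3\rceil,\qquad h=\lceil2C\log_2b\rceil,\qquad D=hD_0 .$$

Then $k\le n^\gamma$. For large $n$ we also have $b\ge2$ and $2KD<k$.

**Lemma A.1.** Let $(\mathbf v_i)_{i\in S}$ be a finite family of vectors of norm at most 1. Suppose that for every subspace $V$ of dimension at most $D$, some $\mathbf v_i$ has distance more than $b^{-2C}$ from $V$. Then there is a unit vector $\mathbf u$ such that $\mu:=\max_i|\langle\mathbf u,\mathbf v_i\rangle|\ge b^{-2C}$, and at most $|S|/b$ indices satisfy $|\langle\mathbf u,\mathbf v_i\rangle|>\mu/b$.

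*Proof.* Let $\Sigma=|S|^{-1}\sum_i\mathbf v_i\mathbf v_i^T$. For $0\le t\le h$, let $V_t$ be the span of its top $tD_0$ eigenvectors, and let $\mu_t=\max_i\operatorname{dist}(\mathbf v_i,V_t)$. Then
$$1\ge\mu_0\ge\dots\ge\mu_h>b^{-2C}\ge2^{-h},$$
so $\mu_{t+1}\ge\mu_t/2$ for some $t<h$.

The eigenvalues of $\Sigma$ after the first $tD_0$ sum to the mean squared distance from $V_t$, which is at most $\mu_t^2$. Hence each eigenvalue after the first $(t+1)D_0$ is at most $\mu_t^2/D_0\le\mu_{t+1}^2/b^3$.

Take a vector $\mathbf v_i$ farthest from $V_{t+1}$, and let $\mathbf u$ be the direction of its component orthogonal to $V_{t+1}$. Then $\mu=\mu_{t+1}$ and $\mathbf u^T\Sigma\mathbf u\le\mu^2/b^3$. Markov's inequality gives the bound on the number of indices. ∎

A *test polynomial of degree $r\ge0$* is a product $f(\mathbf x)=\prod_{t\le r}\langle\mathbf u_t,\mathbf x\rangle$ with all $\|\mathbf u_t\|\le1$. It satisfies $|f|\le1$ on the unit ball.

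For integers $j,l\ge0$, a family $(\mathbf x_i)_{i\in S}$ in the unit ball has *type $(j,l)$* if

- $|S|\le b^j$, and
- no subspace of dimension at most $lD$ is at distance at most $b^{-Cl}$ from $k$ members of the family.

Set $E_t=(5C)^tT$.

**Lemma A.2.** Let $(\mathbf x_i)_{i\in S}$ have type $(j,l)$, and let $\zeta\in\mathbb R^S$ be nonzero. There is a test polynomial $f$ of degree at most $E_{j+l}$ such that
$$M:=\max_i|\zeta_if(\mathbf x_i)|\ge b^{-E_{j+l}}\|\zeta\|_\infty ,$$
and at most $k$ indices satisfy $|\zeta_if(\mathbf x_i)|>b^{-T}M$.

*Proof.* We use induction on $j+l$. If $j=0$, then $|S|\le1$. If $l=0$, then $|S|<k$, because every member is at distance at most 1 from $\{0\}$. In both cases $f=1$ works.

Now let $j,l\ge1$, and write $E=E_{j+l-1}\ge T$. Normalize so that $\|\zeta\|_\infty=1$, and put
$$H=\{i\in S:|\zeta_i|\ge b^{-(C+2)E}\}.$$

*Case 1: some subspace $V$ of dimension at most $D$ is at distance at most $b^{-C}$ from all $\mathbf x_i$ with $i\in H$.*

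Let $\Pi$ be the projection onto $V^\perp$, and set $\mathbf x_i'=b^C\Pi\mathbf x_i$ for $i\in H$. These vectors lie in the unit ball. If $k$ of them were within $b^{-C(l-1)}$ of a subspace $V'$ of dimension at most $(l-1)D$, the corresponding $\mathbf x_i$ would be within $b^{-Cl}$ of $V+V'$. So the new family has type $(j,l-1)$.

Apply the induction hypothesis to this family and to $(\zeta_i)_{i\in H}$. It gives a test polynomial $g$ of some degree $r\le E$. Then $f(\mathbf x)=g(\Pi\mathbf x)$ is a test polynomial, and $f(\mathbf x_i)=b^{-Cr}g(\mathbf x'_i)$ on $H$.

The maximum $M$ of $|\zeta_if(\mathbf x_i)|$ over $H$ is therefore at least $b^{-(C+1)E}$, and at most $k$ indices in $H$ exceed $b^{-T}M$. For $i\notin H$,
$$|\zeta_if(\mathbf x_i)|\le b^{-(C+2)E}\le b^{-T}M .$$
In particular, $M$ is also the maximum over $S$.

*Case 2: there is no such subspace.*

Put $r=2E$ and $\mathbf v_i=|\zeta_i|^{1/r}\mathbf x_i$ for $i\in S$. On $H$ we have $|\zeta_i|^{1/r}\ge b^{-(C+2)/2}\ge b^{-C}$, so Lemma A.1 applies. Let $\mathbf u$ and $\mu$ be as given there, and put
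$$S'=\{i:|\langle\mathbf u,\mathbf v_i\rangle|>\mu/b\},\qquad\zeta_i'=\zeta_i\langle\mathbf u,\mathbf x_i\rangle^r .$$
The family $(\mathbf x_i)_{i\in S'}$ has type $(j-1,l)$. Since $|\zeta'_i|=|\langle\mathbf u,\mathbf v_i\rangle|^r$, the maximum of $|\zeta'_i|$ on $S'$ is $\mu^r$.

Apply the induction hypothesis to $S'$ and $\zeta'$ to obtain $g$, and set $f(\mathbf x)=\langle\mathbf u,\mathbf x\rangle^rg(\mathbf x)$. The degree of $f$ is at most $3E$. The maximum $M$ over $S'$ satisfies
$$M\ge\mu^rb^{-E}\ge b^{-(4C+1)E},$$
and at most $k$ indices in $S'$ exceed $b^{-T}M$. For $i\notin S'$,
$$|\zeta_if(\mathbf x_i)|\le\mu^rb^{-2E}\le b^{-T}M .$$

In both cases the degree and the exponent are at most $5CE=E_{j+l}$. ∎

**Proof of Theorem 4.1.** We first check that the data has type $(K,2K)$. Suppose that $k$ points were within $n^{-2C}$ of a subspace of dimension at most $2KD<k$. Some unit coefficient vector annihilates their projections onto that subspace. The same combination of the points themselves has norm at most $\sqrt k\,n^{-2C}<n^{-C}$, contradicting Definition 2.1.

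Let $E=E_{3K}$ and $P=E+1$. Since $C\ge2$, we have $P\le C^{O(1/\gamma)}$. Fix $p\ge P$ and a unit vector $\zeta$. Take $f$ and $M$ from Lemma A.2, and let the maximum be attained at $i^*$.

Multiply $f$ by $\langle\mathbf x_{i^*},\mathbf x\rangle^{p-1-\deg f}$. This leaves the value at $\mathbf x_{i^*}$ unchanged and increases no other absolute value. So we may assume that $\deg f=p-1$.

Contracting a tensor against vectors of norm at most 1 does not increase its norm. We apply Definition 2.1 to the at most $k$ large terms and the triangle inequality to the rest. As $b^{-T}=n^{-C-2}$, this gives
$$\|\mathbf X^{*p}\zeta\|\ge\Big\|\sum_i\zeta_if(\mathbf x_i)\mathbf x_i\Big\|\ge n^{-C}M-n\cdot n^{-C-2}M\ge n^{-C-1}M .$$
Finally, $M\ge n^{-E/K-1/2}$ and $C+3/2+E/K\le P$. ∎

## B Lower Bound on the Minimum Eigenvalue

### B.1 General activations

**Proof of Corollary 4.2.** By the assumption on $\phi$, we have $c_j\ne0$ for some $j\ge P-1$. All terms of (1) are positive semidefinite, so Theorem 4.1 gives $\lambda_{\min}(\mathbf G^\infty)\ge c_j^2n^{-2P}$. This is at least $2n^{-3P}$ for large $n$.

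The neurons are independent, so for a standard Gaussian $z$,
$$\mathbb E\|\mathbf G^{(0)}-\mathbf G^\infty\|_F^2\le3n^2\,\mathbb E[\phi'(z)^4]/m .$$
By Markov's inequality, the Frobenius norm exceeds $n^{-3P}$ with probability $O(1/n)$. ∎

The next observation shows that Definition 2.1 covers smoothed data, even when the noise has limited independence.

**Lemma B.1.** Let $2n^\gamma\le d\le n$ and $n^{-c}\le\sigma\le1$. Add noise $\mathcal N(0,\sigma^2\mathbf I_d)$ to each of $n$ unit vectors, with any $k=\lfloor n^\gamma\rfloor$ noise vectors independent, and normalize. With probability $1-o(1)$, the result is $(\gamma,c+5)$-general.

*Proof.* Fix $k$ of the perturbed vectors and single out one of them. The span of the others has codimension at least $k$, so the chosen vector is within $\sigma n^{-3}$ of that span with probability at most $n^{-3k}$. There are at most $kn^k$ such choices.

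Outside these events, every $k$ perturbed vectors have least singular value at least $\sigma n^{-3}/\sqrt k$. With probability $1-o(1)$ all their norms are at most $n$, so normalizing costs at most a further factor of $n$. ∎

### B.2 The characterization for tanh

For tanh, (1) says that $\mathbf G^\infty$ is obtained by applying
$$\kappa(t)=\sum_{j\text{ odd}}\beta_jt^j,\qquad\beta_j=c_{j-1}^2,$$
to each entry of $\mathbf X^T\mathbf X$. The decay rate of these coefficients is classical (Hille, 1940; Boyd, 1984). We include a short proof because we need a bound for every odd $j$.

**Lemma B.2.** There is an absolute constant $a\ge1$ such that $a^{-1}e^{-a\sqrt j}\le\beta_j\le ae^{-\sqrt j/a}$ for all odd $j$.

*Proof.* We have $\tanh'(x)=\int_0^\infty\rho(\omega)\cos(\omega x)\,d\omega$, where $\rho(\omega)=\omega/\sinh(\pi\omega/2)$. The $j$-th Hermite coefficient of $e^{\mathrm i\omega x}$ is $\mathrm i^jg_j(\omega)$, where $g_j(\omega)=\omega^je^{-\omega^2/2}/\sqrt{j!}$. So for even $j$,
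$$|c_j|=\int_0^\infty\rho(\omega)g_j(\omega)\,d\omega,\qquad\text{and}\qquad\tfrac2\pi e^{-\pi\omega/2}\le\rho(\omega)\le O(e^{-\omega}).$$

For the upper bound, $g_j^2$ is a Poisson probability and hence at most 1. It is at most $(e/4)^j$ when $\omega\le\sqrt j/2$. Thus $|c_j|=O(e^{-\sqrt j/2})$.

For the lower bound, Stirling's formula gives $g_j(\sqrt j)=\Omega((j+1)^{-1/4})$, and $(\log g_j)'\ge-2$ on $[\sqrt j,\sqrt j+1]$. Integrating over this interval gives $|c_j|=\Omega((j+1)^{-1/4}e^{-\pi\sqrt j/2})$. ∎

**Proof of Theorem 4.3.** The matrix $\mathbf H=\mathbf G^\infty/\kappa(1)$ is the Gram matrix of $n$ unit vectors. Since $\kappa(1)=\mathbb E\tanh'(z)^2\le1$, these vectors are $(\gamma,C)$-general. Let $p\in\{P,P+1\}$ be odd. By Theorem 4.1, $\mathbf H^{\odot p}\succeq n^{-2P}\mathbf I$.

Write $(\kappa(t)/\kappa(1))^p=\sum_j\beta_j't^j$. The $\beta_j'$ are nonnegative, sum to 1, and vanish for even $j$. By Lemma B.2 and subadditivity of the square root,
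$$\beta_j'\le(aj/\kappa(1))^p\,e^{-\sqrt j/a}.$$
Define $N$ by $\sqrt N=4a(P+1)\log n$. Then
$$\sum_{j>N}\beta_j'=O\big(e^{-\sqrt N/(2a)}\big)=O(n^{-2P-2}).$$
Each Hadamard power of $\mathbf X^T\mathbf X$ has operator norm at most $n$. Hence, for large $n$,
$$\sum_{j\le N}\beta_j'(\mathbf X^T\mathbf X)^{\odot j}\succeq\tfrac12n^{-2P}\mathbf I .$$
For odd $j\le N$, Lemma B.2 and $\beta'_j\le1$ give $\beta_j\ge a^{-1}n^{-4a^2(P+1)}\beta_j'$. Therefore
$$\lambda_{\min}(\mathbf G^\infty)\ge(2a)^{-1}n^{-4a^2(P+1)-2P}=n^{-O(P)}. \qquad∎$$

## C Upper Bound on Eigenvalues for Data in Robust General Position

Let $C,\gamma,p$ be as in Theorem 4.4. Put $q=\lfloor C/25\rfloor\ge40$ and $Q=2pq+1$. Since $q\ge\sqrt C$, we have $p\le q^{1/(16\gamma)}$, and so $Q\le q^2p\le q^{1/(8\gamma)}$.

Let $s$ be the least even integer with $Q^{2s}\ge n$. For large $n$,

$$Q^s\le Q^2\sqrt n\le n\le Q^{2s},\qquad n^\gamma\le q^{s/4}. \tag{2}$$

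Let $\mathbb T$ be the complex unit circle, and let $z_1,\dots,z_n$ be independent uniform points of $\mathbb T^s$. For $\alpha\in\mathbb Z^s$ and $\zeta\in\mathbb R^n$, write
$$z_i^\alpha=\prod_jz_{ij}^{\alpha_j},\qquad\hat\zeta(\alpha)=\sum_i\zeta_iz_i^\alpha .$$
Most of this appendix is devoted to the following statement.

**Proposition C.1.** With probability $1-o(1)$, every $\zeta\in\mathbb R^n$ with at most $q^{s/4}$ nonzero entries satisfies
$$\max_{\|\alpha\|_\infty\le q}|\hat\zeta(\alpha)|\ge Q^{-24qs}\|\zeta\|_\infty .$$

### C.1 Two properties of the random points

For $z\in\mathbb T^s$ with coordinates $z(1),\dots,z(s)$, define
$$B_i(z)=\prod_{j\le s}\frac{|z(j)+z_{ij}|^2}4 .$$
This is a nonnegative trigonometric polynomial with frequencies in $\{-1,0,1\}^s$. Its coefficients have $\ell_1$ norm 1, and $B_i(z_i)=1$.

**Lemma C.2.** With probability $1-o(1)$, we have $B_i(z_l)\le1/(2q)$ for all $l\ne i$.

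*Proof.* Take $h=Q^{10}$. Then
$$\mathbb E\,B_i(z_l)^h=\Big(\tbinom{2h}h4^{-h}\Big)^s\le h^{-s/2}=Q^{-5s}.$$
By Markov's inequality, the failure probability is at most $n^2(2q)^hQ^{-5s}\le(2q)^hQ^{-s}=o(1)$. ∎

We next need a small-ball estimate, which follows from the usual comparison between the roots and the coefficients of a polynomial.

**Lemma C.3.** Let $F$ be a polynomial in $N$ variables, of degree less than $q$ in each, and let $c\ne0$ be one of its coefficients. For uniform $z\in\mathbb T^N$,
$$\mathbb E|F(z)|^{-1/(2q)}\le2^N|c|^{-1/(2q)} .$$

*Proof.* First let $N=1$, and write $F(z)=c'\prod_t(z-\xi_t)$. Then $|c|\le|c'|\prod_t(1+|\xi_t|)$. Write $\xi_t=|\xi_t|\omega_t$ with $\omega_t\in\mathbb T$. Since $|z-\omega_t|\le2$,
$$|z-\xi_t|^2=(1-|\xi_t|)^2+|\xi_t|\,|z-\omega_t|^2\ge\tfrac14(1+|\xi_t|)^2|z-\omega_t|^2 .$$
Hence $|F(z)|\ge|c|\prod_t(|z-\omega_t|/2)$.

Each factor is distributed as $\sin(\pi U/2)\ge U$ with $U$ uniform on $[0,1]$, and $\mathbb E\,U^{-1/2}=2$. There are fewer than $q$ factors, so Hölder's inequality proves the case $N=1$.

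For general $N$, expand $F$ in the last variable. Apply the case $N=1$ with the coefficient polynomial that contains $c$, and use induction. ∎

For $J\subseteq[s]$, let $\mathcal A_J$ be the set of $\alpha\in\{0,\dots,q-1\}^s$ supported on $J$. For $R\subseteq\mathcal A_{[s]}$ and $I\subseteq[n]$ of equal size, put
$$\Delta(R,I)=\big|\det(z_i^\alpha)_{\alpha\in R,\,i\in I}\big|,\qquad\Delta(\emptyset,\emptyset)=1 .$$

A *configuration over $J$* is a list $(R_r,I_r)_{r=0}^{q-1}$ in which $R_r\subseteq\mathcal A_J$, the sets $I_r\subseteq[n]$ are disjoint, and $|R_r|=|I_r|$. Write $I=\bigcup_rI_r$, and call $N=|I|$ the size of the configuration. For $j\notin J$, put
$$R^{(j)}=\bigcup_r(R_r+r\mathbf e_j)\subseteq\mathcal A_{J\cup\{j\}} .$$
Let $\theta=Q^{-22q}$. We call $j$ *good* for the configuration if
$$\Delta(R^{(j)},I)\ge\theta^N\prod_r\Delta(R_r,I_r).$$

**Lemma C.4.** With probability $1-o(1)$, for every $J$ with $|J|<s/2$, every configuration over $J$ has a good $j\notin J$.

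*Proof.* The claim is trivial for $N=0$. Fix $J$ and a configuration of size $N\ge1$, and condition on the coordinates in $J$ of all the points.

The determinant defining $\Delta(R^{(j)},I)$ is a polynomial in $(z_{ij})_{i\in I}$, of degree less than $q$ in each variable. By Laplace expansion along the row blocks, the coefficient of $\prod_r\prod_{i\in I_r}z_{ij}^{\,r}$ has modulus $\prod_r\Delta(R_r,I_r)$. If this is zero, every $j$ is good. Otherwise, Lemma C.3 and Markov's inequality show that $j$ is bad with probability at most
$$(2\theta^{1/(2q)})^N\le Q^{-10N}.$$
These events are conditionally independent for different $j$. So all $j\notin J$ are bad with probability at most $Q^{-5sN}$.

A configuration of size $N$ is determined by $N$ triples $(r,\alpha,i)$. Including the choice of $J$, there are at most $2^s(q^{s+1}n)^N\le Q^{4sN}$ possibilities. The total failure probability is at most $\sum_{N\ge1}Q^{-sN}=o(1)$. ∎

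### C.2 Splitting a log-determinant

**Lemma C.5.** Let $\mathbf M=\sum_{i\in S}\mathbf y_i\mathbf y_i^*$ and $\mu>0$. Suppose that $\mathbf y_i^*(\mathbf M+\mu\mathbf I)^{-1}\mathbf y_i\le1/q$ for all $i$. Then $S$ has a partition $S_0,\dots,S_{q-1}$ such that the matrices $\mathbf M_r=\sum_{i\in S_r}\mathbf y_i\mathbf y_i^*$ satisfy
$$\sum_r\log\det(\mathbf I+q\mathbf M_r/\mu)\ge\frac q3\log\det(\mathbf I+\mathbf M/\mu).$$

*Proof.* Assign the indices to classes independently and uniformly. Fix $r$ and $\nu\ge\mu$, and put
$$\mathbf W=(\mathbf M+\nu\mathbf I)^{-1/2},\qquad\mathbf A=\mathbf{WMW},\qquad\mathbf A'=q\mathbf W\mathbf M_r\mathbf W .$$
Then $\mathbf A\preceq\mathbf I$, $\mathbb E\mathbf A'=\mathbf A$ and $\|\mathbf W\mathbf y_i\|^2\le1/q$. It follows that
$$\mathbb E\operatorname{tr}\mathbf A'^2\le\operatorname{tr}\mathbf A^2+q\sum_i\|\mathbf W\mathbf y_i\|^4\le2\operatorname{tr}\mathbf A .$$
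Using $x/(1+x)\ge(5x-x^2)/9$ for $x\ge0$, we get
$$\begin{aligned}\operatorname{tr}\big[q\mathbf M_r(q\mathbf M_r+\nu\mathbf I)^{-1}\big]&\ge\operatorname{tr}\big[q\mathbf M_r(q\mathbf M_r+\mathbf M+\nu\mathbf I)^{-1}\big]\\&=\operatorname{tr}\big[\mathbf A'(\mathbf A'+\mathbf I)^{-1}\big]\ge\tfrac19\operatorname{tr}(5\mathbf A'-\mathbf A'^2).\end{aligned}$$
The expectation of the right side is at least $\frac13\operatorname{tr}\mathbf A=\frac13\operatorname{tr}[\mathbf M(\mathbf M+\nu\mathbf I)^{-1}]$.

Every positive semidefinite matrix $\mathbf Y$ satisfies
$$\log\det(\mathbf I+\mathbf Y/\mu)=\int_\mu^\infty\operatorname{tr}\big[\mathbf Y(\mathbf Y+\nu\mathbf I)^{-1}\big]\frac{d\nu}\nu .$$
Integrating over $\nu$ and summing over $r$ proves the required inequality in expectation. Hence it holds for some partition. ∎

### C.3 Proof of Proposition C.1

Assume the conclusions of Lemmas C.2 and C.4. The rest of the argument is deterministic.

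Let $\zeta$ have support $S$ and $\|\zeta\|_\infty=1$. Suppose that $|\hat\zeta(\alpha)|\le\eta:=Q^{-24qs}$ whenever $\|\alpha\|_\infty\le q$. We will show that $|S|>q^{s/4}$. Define
$$\varphi_J(z)=(z^\alpha)_{\alpha\in\mathcal A_J},\qquad\mathbf M_J=\sum_{i\in S}|\zeta_i|\,\varphi_J(z_i)\varphi_J(z_i)^*,\qquad L_J(\mu)=\log\det(\mathbf I+\mathbf M_J/\mu).$$

**Step 1: leverage scores are small.** We claim that for all $J$, all $i\in S$ and all $\mu\ge Q^{-23qs}$,
$$\tau_i:=|\zeta_i|\,\varphi_J(z_i)^*(\mathbf M_J+\mu\mathbf I)^{-1}\varphi_J(z_i)\le1/q. \tag{3}$$

Let $\mathbf c$ be the positive multiple of $(\mathbf M_J+\mu\mathbf I)^{-1}\varphi_J(z_i)$ with $\mathbf c^*(\mathbf M_J+\mu\mathbf I)\mathbf c=1$, and put $f(z)=\mathbf c^*\varphi_J(z)$. Then
$$\sum_l|\zeta_l|\,|f(z_l)|^2+\mu\|\mathbf c\|^2=1,\qquad|\zeta_i|\,|f(z_i)|^2=\tau_i .$$
The trigonometric polynomial $|f|^2B_i$ has frequencies in $[-q,q]^s$. Its coefficients have $\ell_1$ norm at most $\|\mathbf c\|_1^2\le q^s/\mu$. By Lemma C.2 and the assumption on $\hat\zeta$,
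$$\tau_i-\frac1{2q}\le\Big|\sum_l\zeta_l|f(z_l)|^2B_i(z_l)\Big|\le\frac{\eta q^s}\mu\le q^sQ^{-qs}\le\frac1{2q}.$$
This proves (3).

**Step 2: one more coordinate multiplies the log-determinant.** Let $|J|<s/2$ and $\mu\ge Q^{-23qs}$. We claim that some $j\notin J$ satisfies
$$L_{J\cup\{j\}}(\mu\theta^2/q)\ge\tfrac q3L_J(\mu)-\log s. \tag{4}$$

Write $\zeta^I=\prod_{i\in I}|\zeta_i|$. Expansion in principal minors and the Cauchy–Binet formula give, for any $J'$ and any $\nu>0$,
$$e^{L_{J'}(\nu)}=\sum_{\substack{R\subseteq\mathcal A_{J'},\ I\subseteq S\\|R|=|I|}}\nu^{-|I|}\,\zeta^I\,\Delta(R,I)^2. \tag{5}$$

By (3), Lemma C.5 applies to $\mathbf y_i=|\zeta_i|^{1/2}\varphi_J(z_i)$ and yields a partition $(S_r)$. Expand each of the $q$ determinants in that lemma as in (5). This gives
$$e^{(q/3)L_J(\mu)}\le\sum(q/\mu)^N\,\zeta^I\prod_r\Delta(R_r,I_r)^2,$$
where the sum is over the configurations over $J$ with $I_r\subseteq S_r$ for all $r$. Each configuration has a good coordinate, so the right side is at most
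$$\sum_{j\notin J}\ \sum\Big(\frac q{\mu\theta^2}\Big)^N\zeta^I\,\Delta(R^{(j)},I)^2 .$$
For fixed $j$, the pair $(R^{(j)},I)$ determines the configuration: $R_r$ is read off from the $j$-th coordinate, and $I_r=I\cap S_r$. By (5), the inner sum is therefore at most $\exp L_{J\cup\{j\}}(\mu\theta^2/q)$. There are at most $s$ choices of $j$, which proves (4).

**Step 3: iteration.** Start with $J_0=\emptyset$ and $\mu_0=Q^{-s}$. Since $\mathbf M_\emptyset=\|\zeta\|_1\ge1$, we have $L_{J_0}(\mu_0)\ge s\log Q\ge\log s$.

The values $\mu_t=\mu_0(\theta^2/q)^t$ are at least $Q^{-23qs}$ for all $t\le s/2$, so (4) can be applied $s/2$ times. Each application multiplies the log-determinant by at least $q/3-1\ge q/4$. We obtain a set $J$ with
$$L_J(Q^{-23qs})\ge(q/4)^{s/2}\,s\log Q .$$

On the other hand, $\mathbf M_J$ has rank at most $|S|$ and trace at most $nq^s\le Q^{3s}$. Hence
$$L_J(Q^{-23qs})\le|S|\log(1+Q^{3s+23qs})\le24q\,|S|\,s\log Q .$$
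Thus $|S|\ge(q/4)^{s/2}/(24q)$. Since $q>16$, this exceeds $q^{s/4}$ for large $s$. ∎

### C.4 Proof of Theorem 4.4

Fix points $z_i$ for which the conclusion of Proposition C.1 holds. Let
$$\Phi(z)=(2q+1)^{-s/2}(z^\alpha)_{\|\alpha\|_\infty\le q},$$
regarded as a real unit vector by listing real and imaginary parts. The dataset is
$$\mathbf x_i=\mathbf x_0+\mathbf v_i/n,\qquad\text{where}\quad\mathbf x_0=\big(\sqrt{1-n^{-2}},\,0\big),\quad\mathbf v_i=(0,\Phi(z_i)).$$
These are unit vectors.

**General position.** Let $\zeta$ have at most $n^\gamma$ nonzero entries. By (2) and Proposition C.1,
$$\|\mathbf X\zeta\|\ge n^{-1}(2q+1)^{-s/2}Q^{-24qs}\|\zeta\|_\infty\ge n^{-24q-2}\|\zeta\|\ge n^{-C}\|\zeta\| .$$

**Part (a).** The real trigonometric polynomials with frequencies in $[-pq,pq]^s$ form a real vector space of dimension $Q^s$. Let $Z$ be the space of all $\zeta\in\mathbb R^n$ such that $\sum_i\zeta_iF(z_i)=0$ for every such $F$. By (2), $Z$ has codimension $O(\sqrt n)$.

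A polynomial of degree at most $p$ in $\mathbf x_i$, or equivalently in $\mathbf v_i$, is such a trigonometric polynomial in $z_i$. So every $\zeta\in Z$ satisfies $\mathbf X^{*r}\zeta=0$ for $0\le r\le p$. If $\phi$ is a polynomial of degree at most $p$, then also $\sum_i\zeta_i\phi'(\mathbf w^T\mathbf x_i)\mathbf x_i=0$ for every $\mathbf w$. In that case $Z\subseteq\ker\mathbf G^{(0)}$.

**Part (b).** Let $\phi$ be smooth and let $\mathbf w$ be standard Gaussian. For $0\le t\le1/n$, put
$$\mathbf x_i(t)=\mathbf x_0+t\mathbf v_i,\qquad\psi_i(t)=\phi'(\mathbf w^T\mathbf x_i(t))\,\mathbf x_i(t).$$
The Taylor polynomial of order $p$ of $\psi_i$ at $0$ is a polynomial of degree at most $p$ in $\mathbf v_i$, whose coefficients do not depend on $i$. So every $\zeta\in Z$ annihilates it. Moreover,
$$\psi_i^{(p+1)}(t)=\phi^{(p+2)}(\mathbf w^T\mathbf x_i(t))\,(\mathbf w^T\mathbf v_i)^{p+1}\,\mathbf x_i(t)+(p+1)\,\phi^{(p+1)}(\mathbf w^T\mathbf x_i(t))\,(\mathbf w^T\mathbf v_i)^p\,\mathbf v_i .$$
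All the Gaussians here are centered with variance at most 1. Hence this vector has $L^2(\mathbf w)$ norm $O(1)$, uniformly in $i$, $t$ and the dimension.

Taylor's formula with integral remainder now gives, for every unit vector $\zeta\in Z$,
$$\zeta^T\mathbf G^\infty\zeta=\mathbb E\Big\|\sum_i\zeta_i\psi_i(1/n)\Big\|^2=O\big(\|\zeta\|_1^2\,n^{-2p-2}\big)=O(n^{-2p-1}).$$

Let $\Pi$ be the orthogonal projection onto $Z$. For every width $m$,
$$\mathbb E\operatorname{tr}(\Pi\mathbf G^{(0)}\Pi)=\operatorname{tr}(\Pi\mathbf G^\infty\Pi)=O(n^{-2p}).$$
By Markov's inequality, $\operatorname{tr}(\Pi\mathbf G^{(0)}\Pi)\le n^{-p}$ with probability $1-O(1/n)$. Since $Z$ has codimension $O(\sqrt n)$, the Courant–Fischer theorem gives both assertions of (b). ∎
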